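# A Max-Min Proof of the Hausdorff Bound for Tropical Zonotopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Misiakos et al. (2022) bounded the error between two ReLU networks with one hidden layer by the Hausdorff distances between the vertex sets of their zonotopes. Fotopoulos et al. (2024) sharpened the bound by measuring the distances between the zonotopes themselves. In this work we obtain both theorems from one identity and one use of the Cauchy-Schwarz inequality. The identity writes the error of each output as a sum of two max-min expressions, which have the same shape as the definition of the Hausdorff distance. The argument streamlines a classical estimate for support functions. It selects no active monomials or nearest points and needs no lemma on distances between polytopes. As an application, we recover the two compression guarantees of Misiakos et al. with a single computation, which removes three terms from the multi-output bound.

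## 1 Introduction

Tropical geometry studies functions built from maximum and addition, together with the polytopes that encode them. ReLU networks compute differences of such functions, and for one hidden layer the polytopes are zonotopes (Zhang et al., 2018; Charisopoulos & Maragos, 2018).

Misiakos et al. (2022) made this correspondence quantitative. Their main theorem says that two networks are close on a ball whenever the vertex sets of their zonotopes are close in Hausdorff distance. We call this the *vertex form* of the bound. Fotopoulos et al. (2024) proved the stronger *polytope form*, in which whole zonotopes replace vertex sets. More recently, Vossos & Maragos (2026) approached compression through the classical formula that expresses the Hausdorff distance of convex bodies by their support functions (Schneider, 2014, Section 1.8). Outside the tropical literature, Bach (2017) had already related sums of ReLU units to the Hausdorff distance of zonotopes.

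Our starting point is that a difference of two maxima is a max-min. This device is familiar from quasidifferential calculus (Demyanov & Rubinov, 1995) and from max-min representations of piecewise linear functions (Ovchinnikov, 2002). The estimate it produces is the elementary half of the support function formula. What we offer is therefore a more economical derivation, not a new geometric principle. Section 5 states the savings and their limits.

**Contributions** We contribute the following to the analysis of network approximation:

- We prove the vertex form and the polytope form together, with the original constant and for any number of outputs, by a two-line computation.
- We derive the error bounds of Zonotope K-means and Neural Path K-means from one proposition. For the second algorithm our bound is smaller than the original and does not involve null generators.

## 2 Background on Tropical Geometry

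Throughout, $\|\cdot\|$ is the Euclidean norm and $\sigma(t)=\max(t,0)$. An input $\mathbf x\in\mathbb R^d$ is extended to $\mathbf z=(\mathbf x,1)\in\mathbb R^{d+1}$. On the ball $\mathcal B=\{\mathbf x:\|\mathbf x\|\le r\}$ we have $\|\mathbf z\|\le\rho:=\sqrt{r^2+1}$.

**Tropical polynomials** A finite nonempty set $E\subset\mathbb R^{d+1}$ of slope-bias pairs defines the *tropical polynomial* $p(\mathbf x)=\max_{\mathbf s\in E}\langle\mathbf s,\mathbf z\rangle$. Its *extended Newton polytope* is $P=\operatorname{conv}E$, and $\mathcal V_P$ denotes the vertex set of $P$.

**Coefficient sets** We call a nonempty compact set $S\subset\mathbb R^{d+1}$ a *coefficient set* of $p$ if

$$p(\mathbf x)=\max_{\mathbf s\in S}\langle\mathbf s,\mathbf z\rangle\qquad\text{for all }\mathbf x\in\mathcal B.\tag{1}$$

Both $P$ and $\mathcal V_P$ are coefficient sets. Indeed, they have the same convex hull as $E$, and taking convex combinations does not increase the maximum of a linear function.

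### 2.1 Neural Networks and their Zonotopes

**Network equations** Consider a network with $n$ hidden ReLU neurons and $m$ outputs. Neuron $i$ has input weights and bias $\mathbf w_i=(\mathbf a_i,b_i)$ and output weights $\mathbf c_i=(c_{1i},\dots,c_{mi})$. As in Misiakos et al. (2022), the output layer has no bias. The network computes $v(\mathbf x)=\sum_i\mathbf c_i\,\sigma(\langle\mathbf w_i,\mathbf z\rangle)$. Separating signs gives $v_j=p_j-q_j$, where

$$p_j(\mathbf x)=\sum_{i:\,c_{ji}>0}\sigma\big(\langle |c_{ji}|\mathbf w_i,\mathbf z\rangle\big),\qquad q_j(\mathbf x)=\sum_{i:\,c_{ji}<0}\sigma\big(\langle |c_{ji}|\mathbf w_i,\mathbf z\rangle\big).$$

**Zonotopes** Since addition distributes over maximum, $p_j$ is the tropical polynomial defined by all subset sums of the *generators* $|c_{ji}|\mathbf w_i$ with $c_{ji}>0$, the empty sum being $\mathbf 0$. Its extended Newton polytope $P_j$ is the *positive zonotope* of output $j$. Equivalently, $P_j$ is the Minkowski sum of the segments joining $\mathbf 0$ to these generators. The *negative zonotope* $Q_j$ is obtained from $q_j$ in the same way.

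## 3 Approximation of Neural Networks

In this section we state the bound for arbitrary coefficient sets, so that one argument covers both known forms.

**Hausdorff distance** For nonempty compact sets $S,\tilde S$, convex or not, the *Hausdorff distance* is

$$\mathcal H(S,\tilde S)=\max\Big\{\max_{\mathbf s\in S}\min_{\tilde{\mathbf s}\in\tilde S}\|\mathbf s-\tilde{\mathbf s}\|,\ \max_{\tilde{\mathbf s}\in\tilde S}\min_{\mathbf s\in S}\|\tilde{\mathbf s}-\mathbf s\|\Big\}.\tag{2}$$

The idea behind the theorem can be read off from (1) and (2). Subtracting two expressions of the form (1) gives $\max_{\mathbf s}\min_{\tilde{\mathbf s}}\langle\mathbf s-\tilde{\mathbf s},\mathbf z\rangle$. This is the first entry of (2) with an inner product in place of the norm.

**Theorem 1.** *Let $v,\tilde v:\mathbb R^d\to\mathbb R^m$ be networks as in Section 2.1, possibly of different widths. Let $S_j,T_j,\tilde S_j,\tilde T_j$ be any coefficient sets of $p_j,q_j,\tilde p_j,\tilde q_j$, respectively. Then*

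$$\max_{\mathbf x\in\mathcal B}\|v(\mathbf x)-\tilde v(\mathbf x)\|_1\le\rho\sum_{j=1}^m\Big(\mathcal H(S_j,\tilde S_j)+\mathcal H(T_j,\tilde T_j)\Big).$$

The proof is in Appendix A. Taking the vertex sets of $P_j,Q_j,\tilde P_j,\tilde Q_j$ gives exactly the main theorem of Misiakos et al. (2022, Section 3, Theorem 1). Taking the zonotopes themselves gives exactly Corollary 3 of Fotopoulos et al. (2024).

**Example 1.** *Let $d=m=r=1$, $v(x)=\sigma(x)+\sigma(1)$ and $\tilde v(x)=\sigma(x+1)$. Then $P$ is the unit square, $\tilde P$ is its diagonal through the origin, and $Q=\tilde Q=\{\mathbf 0\}$. We have $\mathcal H(\mathcal V_P,\mathcal V_{\tilde P})=1$ and $\mathcal H(P,\tilde P)=1/\sqrt2$. The vertex form bounds the error by $\sqrt2$ and the polytope form bounds it by $1$. The true error is $1$, attained at $x=-1$.*

**Remark 1.** The constant $\rho$ is optimal in both forms. Take $\tilde v=0$ and let $v$ have one neuron, with $\mathbf w=(r,0,\dots,0,1)$ and output weight $1$. Both bounds equal $\rho^2$, and so does the error at $\mathbf x=(r,0,\dots,0)$.

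## 4 Error Bounds for Compression Algorithms

**Compression by averaging** Partition the hidden neurons into $K$ nonempty clusters. Replace cluster $k$ by one neuron whose weights $(\tilde{\mathbf w}_k,\tilde{\mathbf c}_k)$ are the mean of the vectors $(\mathbf w_i,\mathbf c_i)$ in that cluster. We write $k(i)$ for the cluster of neuron $i$ and $N_i$ for the size of that cluster. The extreme cluster sizes are $N_{\min}$ and $N_{\max}$, and $\delta_{\max}$ is the largest distance from a vector $(\mathbf w_i,\mathbf c_i)$ to its cluster mean.

We analyze this operation by applying Theorem 1 to one neuron at a time. Comparing each neuron with its replacement is an established technique, used for other merging rules by Srinivas & Babu (2015) and Vossos & Maragos (2026, Theorem F.1).

**Proposition 1.** *The averaged network $\tilde v$ satisfies*

$$\frac1\rho\max_{\mathbf x\in\mathcal B}\|v(\mathbf x)-\tilde v(\mathbf x)\|_1\le\sum_{i=1}^n\|\mathbf c_i\|_1\left[\Big(1-\frac1{N_i}\Big)\|\mathbf w_i\|+\frac{\delta_{\max}}{N_i}\right].$$

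### 4.1 Single Output

**Zonotope K-means** For $m=1$, this algorithm of Misiakos et al. clusters the generators $|c_i|\mathbf w_i$, treating the two signs of $c_i$ separately. Each cluster mean becomes a neuron with output weight $+1$ or $-1$, according to the sign of the cluster. We recover their Proposition 5.

**Corollary 1.** *With $K$ clusters in total, and with $\delta_{\max}$ measured between generators and their cluster means, Zonotope K-means satisfies*

$$\frac1\rho\max_{\mathbf x\in\mathcal B}|v(\mathbf x)-\tilde v(\mathbf x)|\le K\delta_{\max}+\Big(1-\frac1{N_{\max}}\Big)\sum_{i=1}^n|c_i|\,\|\mathbf w_i\|.$$

### 4.2 Multiple Outputs

**Neural Path K-means** Their second algorithm is compression by averaging, with the clusters found by running K-means on the vectors $(\mathbf w_i,\mathbf c_i)$.

**Corollary 2.** *Neural Path K-means satisfies*

$$\frac1\rho\max_{\mathbf x\in\mathcal B}\|v(\mathbf x)-\tilde v(\mathbf x)\|_1\le\sqrt m\Big(1-\frac1{N_{\max}}\Big)\sum_{i=1}^n\|\mathbf c_i\|\,\|\mathbf w_i\|+\frac{\sqrt m\,\delta_{\max}}{N_{\min}}\sum_{i=1}^n\|\mathbf c_i\|.$$

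This implies their Proposition 6, whose right-hand side exceeds ours by

$$\sqrt m\,K\delta_{\max}^2+\frac{\sqrt m\,\delta_{\max}}{N_{\min}}\sum_{i=1}^n\|\mathbf w_i\|+\sum_{j=1}^m\sum_{i\in\mathcal N_j}|c_{ji}|\,\|\mathbf w_i\|.$$

Here $\mathcal N_j$ indexes the *null generators*, that is, the neurons whose $j$-th output weight disagrees in sign with that of their cluster mean.

## 5 Comparison with Earlier Proofs

All the arguments below start, as ours does, from the representation (1). We compare what each needs afterwards.

**Nearest vertices** Misiakos et al. (2022, Appendix B) first treat a pair of tropical polynomials. They select an active monomial of each and a nearest vertex to each of these. They then derive separate upper and lower estimates, merge them, and pass to networks by the triangle inequality. In our proof the max-min identity replaces the four selections, and a single one-sided estimate is made directly on the network output. The conclusion is also stronger, since it includes the polytope form.

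**Distances between polytopes** Fotopoulos et al. (2024) also proceed through a separate theorem on polynomials. To compare their bound with the vertex form, they use the further fact that the suprema defining the Hausdorff distance of polytopes are attained at vertices (their Lemma A.4). We need no such fact, because we never compare the two distances.

**Support functions** The shortest earlier route we know quotes the formula

$$\mathcal H(A,B)=\max_{\|\mathbf u\|=1}|h_A(\mathbf u)-h_B(\mathbf u)|,\qquad h_A(\mathbf u)=\max_{\mathbf a\in A}\langle\mathbf a,\mathbf u\rangle,\tag{3}$$

valid for nonempty compact convex sets (Schneider, 2014; Vossos & Maragos, 2026, Theorem 3.2). This formula already contains the estimate to be proved. It also fails for vertex sets: in Example 1 its two sides would be $1$ and $1/\sqrt2$. A complete proof of the vertex form along this route therefore establishes the inequality "$\ge$" in (3), transfers it from polytopes to vertex sets, and passes to networks. Our computation does the first and third steps at once and has no second step.

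The saving over this last route is modest. The inequality "$\ge$" in (3) holds without convexity, as is well known. A reader who starts from that version has an argument with the same mathematical content as ours, and over it we claim only brevity.

## 6 Conclusions and Future Work

We proved the Hausdorff bound for ReLU networks with one hidden layer, in both its forms, by writing the error in the max-min shape of the Hausdorff distance. Its one-neuron case suffices for the guarantees of both K-means algorithms. Since (1) is required only on $\mathcal B$, monomials that never attain the maximum there may be discarded before distances are measured. Choosing coefficient sets efficiently so as to minimize the bound is a natural next question.

## A Proofs for the Section "Approximation of Neural Networks"

### A.1 Proof of Theorem 1

*Proof.* Let $\mathbf x\in\mathcal B$. Substituting (1) into $v_j-\tilde v_j=(p_j-\tilde p_j)+(\tilde q_j-q_j)$ gives

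$$
\begin{aligned}
v_j(\mathbf x)-\tilde v_j(\mathbf x)&=\max_{\mathbf s\in S_j}\min_{\tilde{\mathbf s}\in\tilde S_j}\langle\mathbf s-\tilde{\mathbf s},\mathbf z\rangle+\max_{\tilde{\mathbf t}\in\tilde T_j}\min_{\mathbf t\in T_j}\langle\tilde{\mathbf t}-\mathbf t,\mathbf z\rangle\\
&\le\rho\,\mathcal H(S_j,\tilde S_j)+\rho\,\mathcal H(T_j,\tilde T_j),
\end{aligned}
$$

by the Cauchy-Schwarz inequality $\langle\mathbf u,\mathbf z\rangle\le\rho\|\mathbf u\|$ and definition (2). The last expression is symmetric in the two networks, so it also bounds $|v_j(\mathbf x)-\tilde v_j(\mathbf x)|$. Summing over $j$ completes the proof. $\square$

## B Proofs for the Section "Error Bounds for Compression Algorithms"

### B.1 Proof of Proposition 1

*Proof.* Put $\mathbf w_i'=\tilde{\mathbf w}_{k(i)}/N_i$. Since $\tilde{\mathbf c}_k=\sum_{i:\,k(i)=k}\mathbf c_i/N_i$ and $\sigma$ is positively homogeneous,

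$$v(\mathbf x)-\tilde v(\mathbf x)=\sum_{i=1}^n\mathbf c_i\Big[\sigma(\langle\mathbf w_i,\mathbf z\rangle)-\sigma(\langle\mathbf w_i',\mathbf z\rangle)\Big].$$

The $i$-th bracket is a difference of one-neuron networks with positive coefficient sets $\{\mathbf 0,\mathbf w_i\}$ and $\{\mathbf 0,\mathbf w_i'\}$, and with negative coefficient sets $\{\mathbf 0\}$. By Theorem 1, its absolute value on $\mathcal B$ is at most $\rho\|\mathbf w_i-\mathbf w_i'\|$. Moreover,

$$\|\mathbf w_i-\mathbf w_i'\|=\left\|\Big(1-\frac1{N_i}\Big)\mathbf w_i+\frac{\mathbf w_i-\tilde{\mathbf w}_{k(i)}}{N_i}\right\|\le\Big(1-\frac1{N_i}\Big)\|\mathbf w_i\|+\frac{\delta_{\max}}{N_i}.$$

Multiplying by $\|\mathbf c_i\|_1$ and summing over $i$ gives the claim. $\square$

### B.2 Proof of Corollary 1

*Proof.* Discard the neurons with $c_i=0$ and replace each remaining pair $(\mathbf w_i,c_i)$ by $(|c_i|\mathbf w_i,\operatorname{sign}c_i)$. This leaves $v$ unchanged. The output weight is now constant on each cluster, so Zonotope K-means is compression by averaging for the rescaled network, with the same $\delta_{\max}$. Apply Proposition 1, using $N_i\le N_{\max}$ and $\sum_i1/N_i=K$. $\square$

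### B.3 Proof of Corollary 2

*Proof.* Apply Proposition 1, using $\|\mathbf c_i\|_1\le\sqrt m\,\|\mathbf c_i\|$ and $N_{\min}\le N_i\le N_{\max}$. $\square$
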